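# Efficient Policy Learning from Biased Data Sets Requires Learning the Propensities or the Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logged data can be corrected for bias by learning the logging policy or by learning the rewards. With many features both tasks can be intractable, while choosing a good action appears to need far less. We prove that this appearance is misleading. Take any class of logging policies and any class of reward functions for each action, and allow arbitrarily dependent features, including irrelevant ones. If an efficient algorithm merely matches the best single action, then for each action small circuits can learn either its propensity or its reward function. For statistical query algorithms we obtain an exact characterization, up to polynomial factors, for all classes. For unrestricted algorithms the same holds when the rewards are noisy binary rules or the logging policy is a rule with uniform exploration. In the remaining case the reward learner uses two draws per example. The results need no complexity assumption.

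## 1 Introduction

A hospital that wants to choose treatments from its own records has two classical options. It can learn how treatments were assigned and reweight the records. Or it can learn how outcomes depend on the patient and fill in the counterfactuals. Each option is a supervised learning problem, and with many features each can be far too hard. The decision itself looks much simpler, since comparing two treatments requires only the sign of one average.

Atan, Zame, Feng and van der Schaar [1] build on this contrast. They allow many actions, an unknown logging policy and unrestricted rewards, and they select the relevant features of each action from a few averages. To compute these averages they first fit a logistic model to the propensities. The bias caused by that fit remains in their error bound (their Theorem 2). This raises a basic question. When can the bias be removed efficiently, and can it ever be removed without solving either supervised problem?

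We show that there is no such shortcut. Up to polynomial factors, **an effective policy can be found efficiently exactly when, for each action, the propensity or the reward can be learned efficiently.**

Table 1 illustrates the difficulty. Patients have $d$ independent fair binary features, and their type is the parity of $s$ unknown features. Treatment 1 is given to 75% of even patients and 25% of odd patients. Treatment 2 succeeds half of the time for everyone.

**Table 1.** Success rate of Treatment 1 in two hospitals

| | Even | Odd | Among the treated | In the population |
|---|---|---|---|---|
| Hospital A | 60% | 20% | 50% | 40% |
| Hospital B | 40% | 80% | 50% | 60% |

The hospitals should make opposite decisions. Yet every table that conditions on fewer than $s$ features shows a balanced trial of two equally good treatments. If propensities were recorded, one weighted average would settle the matter.

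In this example one hidden rule drives both assignment and outcome. Our results need no resemblance between the two. Any hard class of logging policies and any hard class of rewards combine into a hard decision problem.

Three points deserve emphasis. First, the decision problem is a very weak one: the algorithm may output any personalized policy and need only match the best single action. Second, the alternative holds action by action, so different actions may call for different methods. Third, the learners we obtain are non-uniform. They are circuits whose existence we prove, which suffices to transfer hardness assumptions made against circuits.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the reductions in both directions and Section 5 gives pseudo-code. Section 6 treats finely graded rewards. Section 7 draws consequences and Section 8 concludes. The Appendix proves the theorems.

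## 2 Related Work

Conceptually, the closest results are lower bounds for treatment effects. Robins and Ritov [2] showed that unknown propensities can make estimation statistically impossible. Robins et al. [3] obtained lower bounds for smoothness classes by perturbing the propensity, the regression and the feature density together, and our two populations use this idea. Balakrishnan et al. [4] and Jin and Syrgkanis [5] showed that the product of the two estimation errors cannot be improved when nothing else is known. These bounds concern sample size in particular large models. They leave open whether the structure of some other model permits an efficient shortcut. Our result concerns computation and applies to each model separately.

Technically, the closest results are the equivalences between refutation and learning of Vadhan [6] and of Kothari and Livni [7]. Like them, we use Yao's hybrid argument [8]. A refuter concerns one class and is required to recognize random labels. A policy learner involves two classes and promises nothing outside its model. Our main task is therefore to construct two valid instances that require different decisions and can be told apart only by learning. Lemma 2 adapts the simulation arguments of [9, 10, 11], and Lemma 3 is a form of Feldman's characterization of statistical query complexity [12].

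More broadly, methods for logged data divide into direct, inverse propensity and doubly robust methods [1, 13, 14]. Refined estimators can save polynomial factors over plug-in rules [15, 16, 17]. Our results show that savings over supervised learning are at most polynomial. Hu and Peale [18] study the sample complexity of other tasks defined by two classes. We know of no earlier computational characterization of learning from biased logs.

## 3 Data

Let $\mathcal X=\{0,1\}^d$ and let the actions be $1,\dots,k$, with $k\ge2$. A *model* consists of a class $\mathcal P$ of logging policies $p(\cdot\mid x)$ and classes $\mathcal R_1,\dots,\mathcal R_k$ of functions $\mathcal X\to[0,1]$. An *instance* generates independent records as follows.

1. Features $(x,x')\in\mathcal X\times\mathcal X$ are drawn from an arbitrary unknown distribution.
2. An action $A\sim p(\cdot\mid x)$ is drawn, for an unknown $p\in\mathcal P$.
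3. A reward $R\in\{0,1\}$ with mean $r_A(x')$ is drawn, for unknown $r_a\in\mathcal R_a$.

The record is $(x,x',A,R)$, so every confounder is observed. Rewards in $[0,1]$ can be randomly rounded to fit this description.

The two blocks only express that features may be irrelevant. Taking $x=x'$ gives the usual model. Conversely, our model is part of the usual model with $2d$ features whenever the classes are closed under adding unused features. Sparse functions, trees, formulas and neural networks all have this property.

**Assumption 1 (Common support).** $p(a\mid x)\ge1/M$ for all $p\in\mathcal P$, $a$ and $x$.

**Assumption 2 (Constants).** Every $\mathcal R_a$ contains the constant functions.

Write $p^*=\frac12p+\frac1{2k}$ for $p$ mixed with uniform exploration, and $\mathcal P^*=\{p^*:p\in\mathcal P\}$. We write $D[f]$ for the integral of $f$ under $D$.

A *procedure of size $S$* is a probability distribution over Boolean circuits with at most $S$ gates. Randomized polynomial-time algorithms give procedures of polynomial size. A policy procedure reads $n$ records and a new feature vector, and recommends an action. It is *$\epsilon$-effective* if, on every instance, the expected reward of its recommendation is at least
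$$\max_a\mathbb E\,r_a(x')-\epsilon .$$

A *learner* reads labeled examples and a new point, all from the same distribution $D$ on $\mathcal X$, and outputs a number in $[0,1]$. Its *error* is its expected squared error, in the worst case over $D$ and the class.

- A *propensity learner* for $a$ sees $(x,A)$ with $A\sim p(\cdot\mid x)$, $p\in\mathcal P$. It estimates $p(a\mid x)$.
- A *reward learner* for $a$ sees $(x',Y)$ with $Y\sim\mathrm{Ber}(r(x'))$, $r\in\mathcal R_a$. It estimates $r(x')$.
- A *two-draw reward learner* sees two independent such labels per example.

All polynomials denoted by poly are universal.

## 4 The Algorithm

### 4.1 From learners to policies

The forward direction is standard.

**Proposition 1.** *Suppose every action has a propensity learner or a reward learner with error $\alpha$ and size $S$. Then, in size $\mathrm{poly}(S,d,M,1/\alpha)$, one can construct scores $U_a\in[0,M]$ of a fresh record such that*
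$$\mathbb E\,\big|\mathbb E[U_a\mid x,x',\text{training}]-r_a(x')\big|\le M\sqrt\alpha\qquad\text{for every }a .$$
*There is a $2kM\sqrt\alpha$-effective procedure of the same polynomial size.*

*Proof.* With a propensity estimate $\hat p_a$, take $U_a=\mathbb I(A=a)R/\max\{\hat p_a(x),1/M\}$. Its conditional bias is at most $M|\hat p_a(x)-p(a\mid x)|$.

With a reward learner, train on records with $A=a$ and take $U_a=\hat r(x')$. Polynomially many records supply enough examples except with probability $\alpha$. The feature distribution is at most $M$ times its conditional law given $A=a$, so the mean absolute bias is at most $\sqrt{2M\alpha}\le M\sqrt\alpha$.

Finally, average each score over $\lceil1/\alpha\rceil$ fresh records and choose the largest average. Each average has mean absolute error at most $2M\sqrt\alpha$. ∎

The scores are nearly unbiased point by point. They therefore serve simultaneously for the values of all personalized policies and for the relevance measures of [1].

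### 4.2 From policies to learners

**Theorem 1.** *Fix an action $a$ and $\alpha,\beta\in(0,1)$, and put $\epsilon=\alpha\beta/(100k)$. Suppose the model $(\mathcal P^*,\mathcal R_1,\dots,\mathcal R_k)$ has an $\epsilon$-effective procedure of size $S$ that reads $n$ records. Then at least one of the following exists:*

1. *a propensity learner for $a$ over $\mathcal P$ with error $\alpha$;*
2. *a two-draw reward learner for $a$ with error $\beta$.*

*The learner reads $\mathrm{poly}(n,1/\epsilon)$ examples and has size $S\cdot\mathrm{poly}(n,d,1/\epsilon)$.*

The argument has three steps.

**A.** Train a hypothesis for each class until no small circuit can distinguish real labels from labels drawn from the hypothesis. If neither class is learnable, both hypotheses still have substantial error.

**B.** Place the two problems in the two feature blocks. Form two populations in which the residual errors are correlated with opposite signs. These populations require different decisions.

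**C.** Show that their logs are nevertheless indistinguishable, by replacing real labels with synthetic ones, one block at a time.

### 4.3 The two populations

Let $D,D'$ be distributions on $\mathcal X$. Let $\hat r:\mathcal X\to[0,1]$ be an estimate of $r\in\mathcal R_a$, and let $\psi:\mathcal X\to[-1,1]$. Partition $[0,1]$ into $L=\lceil1/\epsilon\rceil$ equal intervals. For an interval $I$ with midpoint $v$, put $B=\{x':\hat r(x')\in I\}$ and
$$\mu^\pm(x,x')=\tfrac12\,\mathbb I_B(x')\big[1\pm\psi(x)\,(r-\hat r)(x')\big]D(x)D'(x'). \tag{1}$$
Let $N^\pm$ be the total mass of $\mu^\pm$. *Instance $\pm$* has feature distribution $\mu^\pm/N^\pm$. Action $a$ has mean reward $r$, and every other action has mean reward $v$. The two instances share a logging policy.

Let $u(x)$ be the propensity of $a$ under that policy, and let $\hat u$ be an estimate of it. We base $\psi$ on the function
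$$\frac{\hat u(\hat u-u)}{u}=(\hat u-u)+\frac{(\hat u-u)^2}{u}. \tag{2}$$
The last term makes its mean positive when $\hat u$ is inaccurate, which separates the two values of action $a$. In records with $A=a$, however, this function is multiplied by $u$ and becomes linear in $\hat u-u$. In all other records the perturbation in (1) is linear in $r-\hat r$. By Step A, neither linear term can be detected.

## 5 Pseudo-code

Algorithm 1 runs the policy procedure on instance $\pm$. It uses a variable $G\in[-1,1]$ with conditional mean $\psi(x)$ and a second reward label $Y'$.

**Algorithm 1: $\mathrm{Run}^\pm$ at a point $(x_0,x_0')$**

1. Repeat $m_0=\lceil16n/\epsilon^2\rceil$ times:
   - Obtain $(x,A,G)$ from the first source and $(x',Y,Y')$ from the second.
   - Set $R=Y$ if $A=a$. Otherwise draw $R\sim\mathrm{Ber}(v)$.
   - Keep $(x,x',A,R)$ with probability $\frac12\mathbb I_B(x')\big[1\pm G\,(Y'-\hat r(x'))\big]$.
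2. If fewer than $n$ records were kept, return 0.
3. Apply the policy procedure to the first $n$ kept records and $(x_0,x_0')$. Return 1 if it recommends $a$, and 0 otherwise.

Algorithm 2 is the update in Step A. A *hypothesis* $\hat q(\cdot\mid x)$ is a conditional law on a finite label set $\mathcal Y$. A *test* is a procedure that reads $m$ triples $(x_j,y_j,\hat q(\cdot\mid x_j))$ and outputs $\pm1$. Labels drawn from $\hat q$ are called *synthetic*.

**Algorithm 2: Update of $\hat q$ by a test $T$, with parameter $\delta$**

1. Draw a circuit from $T$, a uniform index $J\le m$, and $m$ fresh examples.
2. Keep the real labels for $j<J$ and use synthetic labels for $j>J$.
3. Let $h(x,y)$ be the circuit's output with $(x,y,\hat q(\cdot\mid x))$ in position $J$.
4. Replace $\hat q(\cdot\mid x)$ by the Euclidean projection of $\hat q(\cdot\mid x)+\frac{\delta}{m|\mathcal Y|}h(x,\cdot)$ onto the simplex.

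## 6 Extension: Rewards with Fine Gradations

When the reward function takes two values, the second draw in Theorem 1 can be manufactured (Section 7). For arbitrary reward functions we remove it in two settings.

The first is a common form of logging. Call $\mathcal P$ *$\rho$-greedy*, where $0<\rho<1$, if every member has the form
$$p(b\mid x)=\rho\,\mathbb I(c(x)=b)+(1-\rho)/k$$
for a deterministic rule $c$. Then $\mathcal P^*$ is $\rho/2$-greedy with the same rules.

**Theorem 2.** *If $\mathcal P$ is $\rho$-greedy, Theorem 1 holds with $\epsilon=\rho\alpha\beta/(800k^2)$ and with an ordinary reward learner in its second alternative.*

The second setting restricts the algorithm instead. A *statistical query* (SQ) algorithm [19] adaptively submits functions of one record with values in $[-1,1]$. It receives their means up to an arbitrary error of at most $\tau\le1$, called the tolerance. It may be randomized, and its running time is not restricted. This model captures methods based on sample averages and population gradients.

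**Theorem 3.** *Fix an action $a$ and $\alpha,\beta\in(0,1)$, and put $\epsilon=\alpha\beta/(50M)$. Suppose the model $(\mathcal P,\mathcal R_1,\dots,\mathcal R_k)$ has an $\epsilon$-effective SQ algorithm with $n$ queries of tolerance $\tau$. Then $a$ has an SQ propensity learner with error $\alpha$ or an SQ reward learner with error $\beta$. The learner's number of queries and inverse tolerance are $\mathrm{poly}(n,d,1/\tau,1/\epsilon)$.*

Theorem 3 needs neither added exploration nor a second draw.

## 7 Consequences

Consider models indexed by $d$, with $M\le\mathrm{poly}(d)$. Say that *policy learning is efficient* if there are $\epsilon$-effective procedures whose cost is polynomial in $d$ and $1/\epsilon$. Say that the model is *learnable action by action* if, for every $d$, $\alpha$ and $a$, a propensity learner or a reward learner has error $\alpha$ at a cost bounded by one polynomial in $d$ and $1/\alpha$. Cost means circuit size, or, for SQ algorithms, the number of queries and the inverse tolerance.

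**Corollary 1.** *Policy learning is efficient if and only if the model is learnable action by action, in each of the following settings.*

1. *SQ algorithms, for every model.*
2. *General procedures, when $\mathcal P$ is $\rho$-greedy over a given class of rules and the reward classes are arbitrary. Both properties are asserted for every fixed $\rho\in(0,1)$.*
3. *General procedures, when $\mathcal P^*\subseteq\mathcal P$ and each $\mathcal R_a$ consists of the constants and the functions $(1+\theta c)/2$, with $c$ in a given class of $\pm1$-valued rules. Both properties are asserted for every fixed $\theta\in(0,1]$, or both for $\theta=1$ alone.*

*Proof.* Proposition 1 gives sufficiency. Its proof also works for SQ algorithms, since a mean conditional on $A=a$ is a ratio of two means with denominator at least $1/M$. Necessity in settings 1 and 2 follows from Theorems 3 and 2.

In setting 3, a noiseless label can simply be copied. Given a noisy label $y\in\{\pm1\}$ with mean $\theta c$, output $(y_1,y_2)\in\{\pm1\}^2$ with probability
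$$\tfrac14\Big[1+\tfrac{\theta^2}{4}y_1y_2+\tfrac12y(y_1+y_2)\Big]\ge0 .$$
Averaging over $y$ gives $\frac14(1+\frac\theta2cy_1)(1+\frac\theta2cy_2)$. These are two independent labels at level $\theta/2$, so Theorem 1 applies at that level.

If Theorem 1 yields a reward learner, threshold its estimate at $1/2$. This recovers $c$ except with probability $16\beta/\theta^2$. Now average $n'$ fresh labels on each side of the threshold. The result has error $16\beta/\theta^2+O(1/n')$, and it has error $O(1/n')$ when the reward is constant. ∎

The case without a reward model is the setting of [1].

**Corollary 2.** *For general procedures the following hold.*

1. *If rewards are unrestricted and $\mathcal P^*\subseteq\mathcal P$, policy learning is efficient if and only if all propensities can be learned efficiently.*
2. *If $\mathcal P$ consists of all policies with propensities at least $1/(2k)$, policy learning is efficient if and only if every $\mathcal R_a$ can be learned efficiently.*

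*Proof.* Sufficiency is Proposition 1. From at most $2^{d-1}$ uniform examples, a random function with two values a distance $\Delta$ apart cannot be learned with error below $\Delta^2/8$. For part 1 apply Theorem 1 with $\beta=1/9$. For part 2 apply Theorem 2 to all $\frac12$-greedy policies, with $\alpha=1/33$. The unwanted alternative is impossible unless the polynomial sample bound exceeds $2^{d-1}$. In that case a lookup table is already a learner of polynomial size. ∎

Part 1 says that the propensity estimation step of [1] cannot be avoided. Part 2 says that if each action has $s$ relevant features and the bias is unrestricted, then matching the best single action is as hard as learning functions of $s$ unknown features under arbitrary distributions. With recorded propensities, the same decision requires no feature to be read.

The freedom to add irrelevant features is needed. Suppose we force $x=x'$. Let logging be uniform when $x_1=1$, and let rewards be constant when $x_1=0$. Reweighting on the first half and averaging on the second is then efficient, however hard the classes are elsewhere.

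## 8 Conclusion

Choosing a good action from biased logs is, up to polynomial factors, as hard as learning a propensity or a reward function for every action. Once that is possible, one can also evaluate every personalized policy and measure the relevance of every feature.

The results have three limits. The learners are non-uniform, and the polynomial factors are large. Also, for general circuits, when both classes are restricted and finely graded, we do not know whether the second reward draw can be removed.

## Appendix

We first record four lemmas. The first is standard.

**Lemma 1** (see [20]).

*(a) Let $\mathcal J$ be finite, let $c:\mathcal J\times\Theta\to\mathbb R$, and let $t\in\mathbb R$. Either some distribution on $\mathcal J$ has expected $c$ at most $t$ for every $Q\in\Theta$, or some finitely supported distribution on $\Theta$ has expected $c$ greater than $t$ for every $j$.*

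*(b) Let $\Omega$ be finite and let $g_1,\dots,g_K:\Omega\to[-1,1]$. Put $\lambda=\sqrt{2\ln|\Omega|/K}$ and $\hat Q_t\propto\exp(\lambda\sum_{i<t}g_i)$. Then every distribution $Q$ satisfies $\frac1K\sum_t(Q[g_t]-\hat Q_t[g_t])\le\lambda$.*

Part (a) is the minimax theorem combined with compactness of the simplex. Part (b) is the regret bound for exponential weights.

In the next two lemmas, $\Theta$ is a family of laws $Q$ on $\mathcal X\times\mathcal Y$, with marginal $D$ and conditional law $q$. For a fixed $E\subseteq\mathcal Y$, the learning target is $q(E\mid x)$. Put
$$\mathrm{err}(Q,\hat q)=D\big[(q(E\mid\cdot)-\hat q(E\mid\cdot))^2\big].$$

**Lemma 2.** *Let $m$, $S_0$ and $1/\delta$ be positive integers. One of the following holds.*

*(a) There is a learner with error $\alpha$ that reads $\mathrm{poly}(m,|\mathcal Y|,1/\delta)$ examples and has size $S_0\cdot\mathrm{poly}(m,d,|\mathcal Y|,1/\delta)$.*

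*(b) There is a random pair $(Q,\hat q)$, with $Q\in\Theta$, such that $\mathbb E\,\mathrm{err}(Q,\hat q)>\alpha$. Moreover, replacing real by synthetic labels changes the mean of any test of size $S_0$ on $m$ fresh examples by at most $\delta$.*

*In (b) the mean includes the randomness of the pair. The values of $\hat q$ are multiples of $1/N_0$, where $N_0=6m^2|\mathcal Y|^2/\delta^2$.*

*Proof.* Take the resource bounds in (a) large enough for the construction below, and suppose (a) fails. Only finitely many circuits obey these bounds. By Lemma 1(a), there is a prior on $\Theta$ under which every such learner has mean error greater than $\alpha$.

Draw $Q$ from this prior and start with a constant hypothesis. If some test has a mean gap greater than $\delta$, choose its sign so that the real mean is larger, and apply Algorithm 2. The choice of test depends only on the prior and the round. Telescoping over $J$ gives
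$$\mathbb E\,D\Big[\sum_yh(x,y)\big(q(y\mid x)-\hat q(y\mid x)\big)\Big]>\frac\delta m .$$
Projection does not increase the distance to $q(\cdot\mid x)$, and $\|h(x,\cdot)\|_2^2=|\mathcal Y|$. Hence the potential $\mathbb E\,D[\|q-\hat q\|_2^2]$ falls by at least $\delta^2/(m^2|\mathcal Y|)$.

Round the new hypothesis within the simplex to multiples of $1/N_0$. This raises the potential by at most $3|\mathcal Y|/N_0$, which is half of the guaranteed decrease. The potential starts at no more than 2, so the process stops within $K=4m^2|\mathcal Y|/\delta^2$ rounds.

The construction reads $Km$ examples. Given the current hypothesis at a point, its next value there takes $|\mathcal Y|$ evaluations of the test. Evaluating all hypotheses at all training points and at the new point thus takes $O(K^2m|\mathcal Y|)$ test evaluations and polynomially much arithmetic. The construction is therefore a learner within the resource bounds, so its mean error exceeds $\alpha$. This proves (b). ∎

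**Lemma 3.** *Let $\delta\in(0,1)$ and $K=\lceil32\ln|\mathcal X\times\mathcal Y|/(\alpha\delta)^2\rceil$. Suppose no SQ learner with $K$ queries of tolerance $\alpha\delta/8$ has error $\alpha$. Then there are a fixed law $\hat Q$ of full support, with conditional law $\hat q$, and a random $Q\in\Theta$ such that*
$$\mathbb E\,\mathrm{err}(Q,\hat q)\ge\alpha/2,\qquad\mathbb E\,|Q[\phi]-\hat Q[\phi]|\le\delta\quad\text{whenever }|\phi|\le1 .$$

*Proof.* For each $\hat Q$ of full support, apply Lemma 1(a) with $t=\alpha/2$ to
$$c(\phi,Q)=\mathrm{err}(Q,\hat q)-|Q[\phi]-\hat Q[\phi]|/\delta,$$
where $\phi$ ranges over $\pm1$-valued functions. If the second alternative holds for some $\hat Q$, both conclusions follow, using $\mathrm{err}\le1$ and convexity in $\phi$.

Otherwise every $\hat Q$ has a random query $\phi$ with $\mathbb E_\phi\,c(\phi,Q)\le\alpha/2$ for all $Q$. Run the recursion of Lemma 1(b). At time $t$ draw such a query $\phi_t$ for $\hat Q_t$, receive the answer $z_t$, and set $g_t=\mathrm{sign}(z_t-\hat Q_t[\phi_t])\,\phi_t$. Then
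$$Q[g_t]-\hat Q_t[g_t]\ge|Q[\phi_t]-\hat Q_t[\phi_t]|-\alpha\delta/4 .$$
Since $\lambda\le\alpha\delta/4$, a uniformly chosen iterate has expected error at most $\alpha/2+\alpha/4+\alpha/4=\alpha$. This contradicts the hypothesis. ∎

Now consider the instances of Section 4.3. Let $\bar\pi^\pm(x,x')$ be the probability that an $\epsilon$-effective algorithm, trained on instance $\pm$, recommends $a$ at $(x,x')$. Let $\pi^\pm$ be $[0,1]$-valued functions with $|\pi^\pm-\bar\pi^\pm|\le\varphi^\pm$ everywhere. No condition is imposed when $N^\pm=0$. Define
$$F=\varphi^+N^++\varphi^-N^-,$$
$$C=(D\times D')\big[\mathbb I_B(\pi^+-\tfrac12)(r-\hat r)\big],\qquad H=(D\times D')\big[\mathbb I_B|\pi^+-\pi^-|\big].$$

**Lemma 4.** *Let $(D,\psi)$ and the logging policy be random and independent of $(D',r,\hat r)$. If $\mathbb E[F+C+H]\le\epsilon^2$ for every interval $I$, then*
$$\mathbb E\,D[\psi]\cdot\mathbb E\,D'[(r-\hat r)^2]\le8\epsilon .$$

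*Proof.* Compare the algorithm with action $a$ on instance $+$, and with any other action on instance $-$. Since $N^++N^-=D'(B)$, this gives
$$\mu^+[(1-\pi^+)(r-v)]-\mu^-[\pi^-(r-v)]\le\epsilon D'(B)+F .$$
Replacing $\pi^-$ by $\pi^+$ changes the left side by at most $H$. By (1), the left side then equals
$$(D\times D')\big[\mathbb I_B(\tfrac12-\pi^+)(r-v)\big]+\tfrac12D[\psi]\,D'\big[\mathbb I_B(r-\hat r)(r-v)\big].$$
Replacing $v$ by $\hat r$ changes this by at most $D'(B)/L\le\epsilon D'(B)$. Therefore
$$\tfrac12D[\psi]\,D'[\mathbb I_B(r-\hat r)^2]\le2\epsilon D'(B)+F+C+H .$$
Sum over the $L\le2/\epsilon$ intervals and take expectations. ∎

### Proof of Theorem 1

Put $m=4m_0+1$ and $\delta=1/\lceil32/\epsilon^4\rceil$. Take $S_0=4S+\mathrm{poly}(n,d,1/\epsilon)$ large enough for the tests below, and suppose neither learner exists.

Apply Lemma 2 to the two learning problems, and draw the two resulting pairs independently. The first gives $(D,p,\hat p)$. The second gives $(D',r,\hat q)$, where $\hat q$ is a conditional law of two labels $(Y,Y')$. With $\hat r(x')=\hat q(Y'=1\mid x')$, we have
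$$\mathbb E\,D\big[(p(a\mid\cdot)-\hat p(a\mid\cdot))^2\big]>\alpha,\qquad\mathbb E\,D'[(r-\hat r)^2]>\beta .$$

We use two facts about tests. First, a test is a distribution over circuits and the pairs are independent. So a test for one source may have samples from the other source, together with their hypothesis values, wired in as random constants. Second, all input-dependent probabilities and statistics below are rational with fixed polynomial denominators. They can be sampled, or randomly rounded to $\pm1$, exactly.

*The instances.* Use the logging policy $p^*$, and put
$$\eta=\frac1{2k},\qquad u=\tfrac12p(a\mid\cdot)+\eta,\qquad\hat u=\tfrac12\hat p(a\mid\cdot)+\eta .$$
The first source draws $x\sim D$ and then, independently, $A\sim p^*(\cdot\mid x)$ and $Z\sim\mathrm{Ber}(\eta/u(x))$. It sets $G=\hat u(\hat uZ-\eta)$, so that
$$\psi=\mathbb E[G\mid x]=\eta\,\hat u(\hat u-u)/u .$$
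The second source draws $x'\sim D'$ with two real labels.

The test that checks whether one label equals $a$ gives $|\mathbb E\,D[\hat u-u]|\le\delta$. By (2),
$$\mathbb E\,D[\psi]\ge\frac{\alpha}{8k}-\delta. \tag{3}$$

Given $(x,x',A,R)$, Algorithm 1 keeps a record with probability $\frac12\mathbb I_B[1\pm\psi(r-\hat r)]$. The kept records are therefore independent draws from instance $\pm$.

Let $\pi^\pm$ be the mean output of $\mathrm{Run}^\pm$, and let $\varphi^\pm$ be the probability that it keeps fewer than $n$ records. Then $\varphi^\pm N^\pm\le4n/m_0$. This is trivial if $m_0N^\pm\le4n$, and it follows from Chebyshev's inequality otherwise. Hence $F\le\epsilon^2/2$.

*Two statistics.* Draw $x_0\sim D$ and a further example $(x_0',Y_0,Y_0')$ from the second source. Let $o_1^+,o_2^-,o_3^+,o_4^-$ be independent runs at $(x_0,x_0')$ with the indicated signs. Define
$$T_1=\mathbb I_B(x_0')\,(o_1^+-\tfrac12)\,(Y_0'-\hat r(x_0')),\qquad T_2=\mathbb I_B(x_0')\,(o_1^+-o_2^-)(o_3^+-o_4^-).$$
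Then $\mathbb ET_1=\mathbb EC$, and
$$\mathbb ET_2=\mathbb E\,(D\times D')\big[\mathbb I_B(\pi^+-\pi^-)^2\big]\ge(\mathbb EH)^2 .$$
We modify the experiment in three stages.

*Stage 1.* Make all labels $(Y,Y')$ synthetic. Each mean changes by at most $\delta$.

*Stage 2.* Generate $(x,A,Z)$ from an ordinary example $(x,A_0)$, with $A_0\sim p(\cdot\mid x)$, as follows. Let $Z$ be a fair coin. Set $A=A_0$ if $Z=0$, and choose $A$ uniformly if $Z=1$.

This changes neither mean. Indeed, $A$ still has law $p^*$, and $\Pr(Z=1\mid x,A=a)=\eta/u$ as before. When $A\ne a$, the record contains neither $Y$ nor $Y'$. Since now $\mathbb E[Y'\mid x']=\hat r(x')$, such a record is kept with probability $\frac12\mathbb I_B$, whatever the value of $Z$ and whatever the sign.

*Stage 3.* The statistics are now tests on ordinary examples $(x,A_0)$. Make these labels synthetic. Each mean changes by at most $\delta$.

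In the final experiment $\Pr(Z=1\mid x,A=a)=\eta/\hat u$, so $\mathbb E[G\mid x,A=a]=0$. Records with $A=a$ are therefore also kept with probability $\frac12\mathbb I_B$. Thus $\mathrm{Run}^+$ and $\mathrm{Run}^-$ have the same law, and $T_2$ has mean zero. So does $T_1$, because $Y_0'$ has conditional mean $\hat r(x_0')$.

In the original experiment it follows that
$$\mathbb EC\le2\delta\le\epsilon^2/4,\qquad\mathbb EH\le\sqrt{2\delta}\le\epsilon^2/4 .$$
Lemma 4 and (3) now give
$$8\epsilon\ge\Big(\frac\alpha{8k}-\delta\Big)\beta\ge12.5\,\epsilon-\delta,$$
a contradiction. ∎

### Proof of Theorem 2

We exchange the roles of the two sources. Put $u=p^*(a\mid\cdot)$ and $\zeta=\rho/(8k^2)$.

First we turn a label $A_0\sim p(\cdot\mid x)$ into independent variables $A\sim p^*(\cdot\mid x)$ and $Z\in\{\pm1\}$ with mean $\zeta/u(x)$. The number $\zeta p^*(b\mid x)/u(x)$ is a known function $f_b(c(x))$ with values in $[0,\rho/(4k)]$. Define
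$$e_b(j)=\frac1\rho\Big(f_b(j)-\frac{1-\rho}{k}\sum_if_b(i)\Big).$$
Then $|e_b|\le1/(4k)$ and $\mathbb E[e_b(A_0)\mid x]=f_b(c(x))$. Output $(A,Z)=(b,z)$ with probability
$$\tfrac12\Big[\tfrac12\mathbb I(b=A_0)+\tfrac1{2k}+z\,e_b(A_0)\Big].$$
These numbers are nonnegative and sum to one. Their conditional means are $\frac12p^*(b\mid x)(1+z\zeta/u(x))$, as required.

Suppose neither learner exists, and choose $m,\delta,S_0$ as before. Then $u$ cannot be learned from $(x,A,Z)$ with error $\alpha/4$. Lemma 2 gives a hypothesis $\hat q$ for $(A,Z)$ with mean error above $\alpha/4$. Independently, it gives a hypothesis $\hat r$ for single reward labels with mean error above $\beta$. Put
$$\hat u=\hat q(A=a\mid\cdot),\qquad\hat\zeta=\hat q\big[\mathbb I(A=a)Z\mid\cdot\,\big],\qquad G=\tfrac12\hat u(\hat uZ-\hat\zeta).$$
Then $|G|\le1$ and
$$\psi=\mathbb E[G\mid x]=\tfrac12\Big[\zeta\,\frac{\hat u(\hat u-u)}u+\hat u(\zeta-\hat\zeta)\Big].$$
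The tests $\mathbb I(A=a)$ and $\hat u\,\mathbb I(A=a)Z$, together with (2), give
$$\mathbb E\,D[\psi]\ge\zeta\alpha/8-\delta .$$

Run Algorithm 1 with real independent labels $Y,Y'$. As before, $F\le\epsilon^2/2$. Define $T_1,T_2$ as before, with $Y_0$ in place of $Y_0'$. We again modify the experiment in three stages.

1. Make $(A,Z)$ synthetic, at a cost of $\delta$ in each mean. Now $\mathbb E[G\mid x,A=a]=0$.
2. Set $Y'=Y$, at no cost. Records with $A=a$ are kept with probability $\frac12\mathbb I_B$ whatever $Y'$ is, and the other records do not use $Y$.
3. The statistics are now tests on single reward labels. Make those labels synthetic, at a cost of $\delta$.

Both means are now zero, as in the previous proof. Lemma 4 gives
$$8\epsilon\ge(\zeta\alpha/8-\delta)\beta\ge12.5\,\epsilon-\delta,$$
a contradiction. ∎

### Proof of Theorem 3

Put $\delta=\epsilon^2\tau/(9n)$ and suppose neither learner exists. Lemma 3 gives fixed laws $\hat Q,\hat Q'$ and independent random laws $Q,Q'$. Here $Q$ is given by $(D,p)$ and $Q'$ by $(D',r)$.

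Let $u=p(a\mid\cdot)$, and let $\hat u$ and $\hat r$ be the conditional probabilities of $A=a$ and $Y=1$ under $\hat Q$ and $\hat Q'$. Use the logging policy $p$ and
$$\psi=\frac{\hat u(\hat u-u)}{Mu}\in[-1,1].$$
By (2), $\mathbb E\,D[\psi]\ge\alpha/(2M)-\delta$.

The function $h(x)(\mathbb I(A=a)-\hat u(x))$ has mean zero under $\hat Q$, and $h(x')(Y-\hat r(x'))$ has mean zero under $\hat Q'$. Hence
$$\mathbb E\,|D[h(u-\hat u)]|\le\delta,\qquad\mathbb E\,|D'[h(r-\hat r)]|\le\delta \tag{4}$$
whenever $|h|\le1$. By independence, $h$ may depend on $Q'$ in the first bound and on $Q$ in the second.

Fix $I$ with $B\ne\emptyset$; the other intervals contribute nothing. Let $\nu^\pm$ be $N^\pm$ times the law of a record in instance $\pm$. Let $\hat\nu$ be the corresponding measure built from $\hat Q,\hat Q'$ with $\psi=0$, and let $\hat N>0$ be its mass.

For a fixed query $\phi$, the quantity $2(\nu^\pm[\phi]-\hat\nu[\phi])$ is the sum of three terms.

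- The unperturbed term is $(Q\times Q')[\Phi]-(\hat Q\times\hat Q')[\Phi]$ for a fixed $\Phi$ with $|\Phi|\le1$. Replacing one factor at a time bounds its expected absolute value by $2\delta$.
- The perturbation on $A\ne a$ has the form $D'[h(r-\hat r)]$, with $|h|\le1$ and $h$ independent of $Q'$.
- The perturbation on $A=a$ contains the factor $u\psi=\hat u(\hat u-u)/M$. It has the form $D[h(u-\hat u)]$, with $|h|\le1$ and $h$ independent of $Q$.

By (4),
$$\mathbb E\,|\nu^\pm[\phi]-\hat\nu[\phi]|\le2\delta. \tag{5}$$

Consider the oracle that answers $\hat\nu[\phi]/\hat N$ when this is within tolerance, and answers exactly otherwise. Let $\pi^+=\pi^-$ be the probability of recommending $a$ when every answer is $\hat\nu[\phi]/\hat N$. This reference run does not depend on $Q$ or $Q'$. Let $\varphi^\pm$ be the probability, over the algorithm's coins, that one of its answers is invalid for instance $\pm$. For each query,
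$$N^\pm\left|\frac{\nu^\pm[\phi]}{N^\pm}-\frac{\hat\nu[\phi]}{\hat N}\right|\le|\nu^\pm[\phi]-\hat\nu[\phi]|+|N^\pm-\hat N| .$$
Apply (5) to $\phi$ and to the constant 1, and sum over the $n$ queries. This gives $\mathbb E[\varphi^\pm N^\pm]\le4n\delta/\tau$.

Also $H=0$, and $\mathbb EC\le\delta$ by (4). Thus $\mathbb E[F+C+H]\le9n\delta/\tau=\epsilon^2$. Lemma 4 gives
$$8\epsilon\ge\Big(\frac\alpha{2M}-\delta\Big)\frac\beta2\ge12.5\,\epsilon-\delta,$$
a contradiction. ∎

## References

1. O. Atan, W. R. Zame, Q. Feng, M. van der Schaar. Constructing effective personalized policies using counterfactual inference from biased data sets with many features. arXiv:1612.08082.
2. J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
3. J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.
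4. S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. Preprint, 2023.
5. J. Jin, V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint, 2024.
6. S. Vadhan. On learning vs. refutation. *COLT*, 2017.
7. P. Kothari, R. Livni. Improper learning by refuting. *ITCS*, 2018.
8. A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.
9. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
10. D. Jetchev, K. Pietrzak. How to fake auxiliary input. *TCC*, 2014.
11. C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. *STOC*, 2021.
12. V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
13. M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.
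14. A. Swaminathan, T. Joachims. Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*, 2015.
15. Y. Wang, R. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.
16. F. Su, W. Mou, P. Ding, M. Wainwright. When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.
17. Y. Gu, Q. Yin, T. Cai, J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
18. L. Hu, C. Peale. Comparative learning: a sample complexity theory for two hypothesis classes. *ITCS*, 2023.
19. M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
20. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
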